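# The Critical Dimension for Genericity in Linear Conic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear conic programs over a proper cone in $\mathbb R^m$ with a constraint matrix of full column rank $n$, where $2\le n\le m-1$. Slater's condition, uniqueness, nondegeneracy, and strict complementarity are known to hold for Lebesgue almost all primal-dual feasible data. We ask how small a set can carry a probability measure that replaces Lebesgue measure in this statement for every cone. The least possible Hausdorff dimension is exactly $n-2$. It is attained by one fixed perturbation of the right-hand side and the objective, and it cannot be lowered by also randomizing the matrix. If strict complementarity is dropped, dimension zero suffices. If it is required in both its primal and its dual form, the matrix is fixed, and $n\le m-2$, the least dimension is $m-4$. The upper bounds rest on an extension of Larman's theorem to certain singular measures.

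**Keywords:** conic optimization • generic properties • strict complementarity • singular measures • Hausdorff dimension

## 1. Introduction

We study the primal-dual pair

$$\max\ c^Tx\quad\text{s.t. } X:=B-Ax\in\mathcal K,\tag{P}$$

$$\min\ \langle B,Y\rangle\quad\text{s.t. } A^TY=c,\ \ Y\in\mathcal K^*.\tag{D}$$

The cone $\mathcal K\subset\mathbb R^m$ is *proper*, that is, closed, convex, pointed, and full-dimensional. Throughout, $2\le n\le m-1$, and the instances range over

$$\mathcal P:=\{(A,B,c)\in\mathbb R^{m\times n}\times\mathbb R^m\times\mathbb R^n\mid \operatorname{rank}A=n\}.$$

We call an instance *regular* for $\mathcal K$ if one of the two programs is infeasible, or if both satisfy Slater's condition and have unique, nondegenerate, strictly complementary solutions. Completing work of Pataki and Tunçel [12], Dür, Jargalsaikhan, and Still [8, Corollary 3, Theorem 5, Remark 6] showed that for every $\mathcal K$ and $A$, Lebesgue almost all $(B,c)$ give regular instances. They also compared several notions of genericity [8, Remark 1].

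We determine how far "almost all" can be strengthened in this theorem. Call a Borel probability measure $\mu$ on $\mathcal P$ *universal* if, for every proper cone, $\mu$-almost all instances are regular. Our results are as follows.

- There is a universal measure whose support has Hausdorff dimension $n-2$, however large $m$ is. It can be centered at any instance, and it leaves $A$ unchanged. Without strict complementarity, dimension zero is enough (Theorem 2).
- Every universal measure vanishes on all sets of $(n-2)$-dimensional Hausdorff measure zero, even if $A$ is random (Theorem 3).
- Strict complementarity has two inequivalent forms [8, Remark 5]. If both are required, $A$ is fixed, and $n\le m-2$, the critical dimension is $m-4$ (Theorem 4).

Generic regularity was proved for semidefinite programs by Alizadeh et al. [1], and a general semialgebraic theory is given by Drusvyatskiy et al. [6]. For arbitrary convex sets, uniqueness is governed by the theorem of Anderson and Klee [2]: the nondifferentiability points of a convex function on $\mathbb R^d$ form a set of $\sigma$-finite $(d-1)$-dimensional measure. Strict complementarity is derived in [12], and by Drusvyatskiy and Lewis [7], from the theorem of Larman [11] that the relative boundaries of the proper faces of a convex body together have surface measure zero.

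Larman's exceptional set need not have lower dimension. Bishop and Hakobyan [4] constructed a planar domain whose centers of maximal discs form a set of dimension two. Apart from nondifferentiability points, these centers are exceptional in Larman's sense for the convex function $\|x\|^2-\operatorname{dist}(x,\text{boundary})^2$. Our upper bounds therefore cannot follow from a comparison of dimensions. To our knowledge, Larman's theorem has not previously been extended to singular measures. For Rademacher's theorem on Lipschitz functions no such extension exists, by De Philippis and Rindler [5].

We adapt three known ideas: the covering by Macbeath regions of Ewald et al. [9], the random Cantor measures of Shmerkin and Suomala [14], and the principle that a typical map is injective almost everywhere on a low-dimensional set, as in Barański et al. [3].

Section 2 fixes notation, and Section 3 extends Larman's theorem. Section 4 constructs the perturbations, and Section 5 proves the lower bound. Section 6 treats the two forms of strict complementarity together.

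## 2. Preliminaries

**Self-dual formulation.** Put $\mathcal L:=\operatorname{im}A$ and $C:=A(A^TA)^{-1}c$. The two programs are equivalent to

$$\min\{\langle C,X\rangle\mid X\in(B+\mathcal L)\cap\mathcal K\},\qquad \min\{\langle B,Y\rangle\mid Y\in(C+\mathcal L^\perp)\cap\mathcal K^*\}.$$

By *symmetry* we mean the exchange of $(\mathcal K,\mathcal L,B,C,n)$ with $(\mathcal K^*,\mathcal L^\perp,C,B,m-n)$. As in [8], we write $\mathrm J^\triangle(X):=\mathcal K^*\cap X^\perp$ and $\mathrm G^\triangle(Y):=\mathcal K\cap Y^\perp$.

**Definition 1.** A feasible $X$ is *nondegenerate* if $\operatorname{span}\mathrm J^\triangle(X)\cap\mathcal L^\perp=\{0\}$. A feasible $Y$ is *nondegenerate* if $\operatorname{span}\mathrm G^\triangle(Y)\cap\mathcal L=\{0\}$. A feasible pair is *complementary* if $\langle X,Y\rangle=0$, and *strictly complementary* if

$$Y\in\operatorname{rint}\mathrm J^\triangle(X).\tag{SC}$$

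The symmetric condition is

$$X\in\operatorname{rint}\mathrm G^\triangle(Y).\tag{SC*}$$

We use the following standard facts and their symmetric versions; see [8].

**(F1)** Program (P) is feasible if and only if $B\in\mathcal K+\mathcal L$. It satisfies Slater's condition, meaning that some feasible $X$ lies in $\operatorname{int}\mathcal K$, if and only if $B\in\operatorname{int}(\mathcal K+\mathcal L)$.

**(F2)** If (P) satisfies Slater's condition and has finite value, then (D) attains the same value.

**(F3)** A complementary feasible pair $X,Y$ is optimal, and the dual solution set is then $(Y+\mathcal L^\perp)\cap\mathrm J^\triangle(X)$. Hence nondegeneracy of $X$ implies uniqueness of $Y$. Under (SC), the converse holds too.

**Measures.** We denote Hausdorff measure by $\mathcal H^s$, and Lebesgue measure in the relevant dimension by $\operatorname{vol}$. In dimension zero, both are counting measure. For a unit vector $e$, let $\pi_e$ be the orthogonal projection onto $e^\perp$. If a compact convex set $R\subset\mathbb R^d$ contains a segment of length $a$ parallel to $e$, then concavity of the chord length gives

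$$\operatorname{vol}R\ge \frac ad\operatorname{vol}\pi_eR.\tag{1}$$

A point $x$ of a convex set $T$ lies outside $\operatorname{rint}T$ exactly when, for every $j\in\mathbb N$, some $y\in T$ with $\|y-x\|\le1$ has $x-(y-x)/j\notin T$. If $T$ depends on a parameter and has closed graph, this is a Borel condition. Among the instances satisfying both Slater conditions, nonuniqueness is an $F_\sigma$ condition, and on its complement the solutions are continuous in the data. These observations give the measurability needed below.

## 3. Larman's Theorem for Singular Measures

### 3.1. Measures That Are Diffuse Along Lines

We first isolate the property of Lebesgue measure on which our proof depends.

**Definition 2.** A finite Borel measure $\nu$ on $\mathbb R^d$ is *diffuse along lines* if there is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\downarrow0$ such that

$$\nu(U)\le\omega(\delta)\operatorname{vol}\pi_eU\tag{2}$$

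whenever $U$ is compact, $e$ is a unit vector, and every line parallel to $e$ meets $U$ in a set of diameter less than $\delta$.

This property is preserved by translations and dilations. It implies that balls of radius $r$ have mass $O(\omega(3r)r^{d-1})$. In particular, $\nu$ vanishes on sets of $\sigma$-finite $\mathcal H^{d-1}$ measure.

The following construction is a variant of the one in [14].

**Lemma 1.** *For every $d\ge1$ there is a probability measure $\nu_d$ on $[0,1]^d$ that is diffuse along lines and whose support can be covered by $2^{j(d-1)+\sqrt j}$ cubes of side $2^{-j}$, for every $j$.*

**Proof.** Let $g_j:=2^{\lfloor\sqrt j\rfloor}$. Starting with $E_0=[0,1)^d$, we construct decreasing sets $E_j$, each consisting of $2^{j(d-1)}g_j$ half-open dyadic cubes of side $2^{-j}$. If $g_{j+1}=2g_j$, put $E_{j+1}=E_j$. Otherwise, keep either the upper or the lower half of each cube.

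Let $f_j:=(2^j/g_j)\mathbf 1_{E_j}$, a probability density. For a segment $\sigma\subset E_0$, write $\sigma(f)$ for the integral of $f$ over $\sigma$ with respect to length. Put $M_j:=\sup_\sigma\sigma(f_j)\in[1,\infty)$. We claim that for all large $j$ the halves can be chosen so that

$$|\sigma(f_{j+1}-f_j)|\le 2M_j/j^2\quad\text{for all }\sigma.\tag{3}$$

Choose them by independent fair coins. For fixed $\sigma$, the increment is a sum of terms $\pm b_i$ with independent signs, one for each cube. Here $|b_i|\le\sqrt d/g_j$ and $\sum|b_i|\le M_j$. By Hoeffding's inequality, its absolute value exceeds $M_j/j^2$ with probability at most

$$2\exp\big(-g_j/(2\sqrt d\,j^4)\big).\tag{4}$$

To reduce to finitely many segments, parametrize $\sigma$ by arc length as $x(t)$. Each function $\lfloor2^{j+1}x_i(t)\rfloor$ is monotone and has at most $2^{j+1}$ unit jumps, at equally spaced times. Record its initial value, its direction, its number of jumps, and its first and last jump times. Record also the length of $\sigma$. Round all times and the length down to multiples of $8^{-j}$. There are $2^{O(j)}$ possible records.

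For two segments with the same record, corresponding jump times differ by at most $8^{-j}$. The segments therefore run through the same cubes of side $2^{-j-1}$, except during a total time $O(4^{-j})$. Since $f_{j+1}-f_j$ is constant on these cubes and bounded by $2^j$ in absolute value, their increments differ by $O(2^{-j})$. A union bound in (4), with one segment for each record, proves the claim.

By (3), the numbers $M_j$ have a finite bound $M$. For all large $i$, all $j$, and all segments of length at most $\delta$,

$$\sigma(f_j)\le 2^i\delta+2M\sum_{l\ge i}l^{-2}.$$

Thus the supremum $\omega(\delta)$ of these integrals tends to zero with $\delta$.

Let $\nu_d$ be a weak limit of the measures $f_j\,dx$. It is supported in the closure of every $E_j$. If $U,e,\delta$ are as in Definition 2, then by compactness every sufficiently small open neighborhood $U'$ of $U$ meets lines parallel to $e$ in sets of diameter at most $\delta$. Fubini's theorem gives $\nu_d(U')\le\omega(\delta)\operatorname{vol}\pi_eU'$. Shrinking $U'$ proves (2). □

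### 3.2. A Covering Lemma

The next lemma groups the sets on which a convex function is affine into convex sets of bounded total volume. The argument is that of Ewald et al. [9].

**Lemma 2.** *Let $h$ be convex and continuous on a convex body $\Omega\subset\mathbb R^d$. Consider a family of centrally symmetric convex sets $P$, all lying in one compact subset of $\operatorname{int}\Omega$. Suppose that on each $P$ the function $h$ agrees with an affine minorant $\ell_P$. Let $z_P$ be the center of $P$, and for $\varepsilon>0$ put*

$$R_P:=\{v\mid z_P\pm v\in\Omega,\ \ h(z_P+v)+h(z_P-v)\le2h(z_P)+2\varepsilon\}.$$

*Then $P-z_P\subset R_P$, and there are finitely many members $P_i$ such that:*

(a) *$\sum_i\operatorname{vol}R_{P_i}\le2^{d+1}(d+1)\operatorname{vol}\Omega$;*

(b) *for every $P$ there is an $i$ with $P\subset z_{P_i}+5R_{P_i}$ and $h-\ell_{P_i}\le5\varepsilon$ on $P$.*

**Proof.** Let $\mathcal E$ be the epigraph of $h$ over $\Omega$. Put $a_P:=(z_P,h(z_P)+\varepsilon)$ and $M_P:=(\mathcal E-a_P)\cap(a_P-\mathcal E)$. The symmetric convex set $M_P$ projects onto $R_P$ and contains a vertical segment of length $2\varepsilon$. Since $h$ is affine on $P$,

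$$(y,h(y)+\varepsilon)\in a_P+M_P\quad\text{for }y\in P.\tag{5}$$

By convexity, $a_P+M_P$ lies between the graphs of $h$ and $h+2\varepsilon$.

Choose a maximal family of disjoint sets $a_{P_i}+\frac12M_{P_i}$. It is finite, because the $M_P$ contain a common ball. We obtain $\sum_i\operatorname{vol}M_{P_i}\le2^{d+1}\cdot2\varepsilon\operatorname{vol}\Omega$, and (1) gives (a).

Given $P$, maximality yields an index $i$ and a point $w=a_P+u/2=a_{P_i}+u'/2$, with $u\in M_P$ and $u'\in M_{P_i}$. For $v\in M_P$ we have $w\pm v/2\in\mathcal E$, and hence

$$a_{P_i}\pm v/3=\tfrac23(w\pm v/2)+\tfrac13(a_{P_i}-u')\in\mathcal E.$$

Thus $M_P\subset3M_{P_i}$ and $a_P+M_P\subset a_{P_i}+5M_{P_i}$.

The affine function $(y,t)\mapsto t-\ell_{P_i}(y)$ is nonnegative on $\mathcal E$ and equals $\varepsilon$ at $a_{P_i}$. It is therefore at most $6\varepsilon$ on $a_{P_i}+5M_{P_i}$. Now (5) gives (b). □

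### 3.3. Relative Boundaries of Contact Sets

Let $h$ be a finite convex function on an open convex set $O\subset\mathbb R^d$. At a point $x$ of differentiability, let $\ell_x$ be the tangent affine function and put $T(x):=\{y\in O\mid h(y)=\ell_x(y)\}$.

**Theorem 1.** *Every measure $\nu$ that is diffuse along lines vanishes on*

$$E:=\{x\in O\mid h\text{ is differentiable at }x,\ \ x\notin\operatorname{rint}T(x)\}.$$

**Proof.** For a rational point $z_0$ and a rational $\rho>0$, let $U_1$ be the closed ball of radius $\rho$ about $z_0$, and let $U_2$ be the open ball of radius $2\rho$. Assume $\operatorname{cl}U_2\subset O$. Consider the points $x\in E$ with

$$T(x)\cap U_1\neq\emptyset,\qquad U_2\cap\operatorname{aff}T(x)\subset T(x).\tag{6}$$

These countably many sets cover $E$. They are Borel, since $\nabla h$ is continuous where it exists, the first condition is relatively closed, and failure of the second is relatively $F_\sigma$. It suffices to prove $\nu(S)=0$ for a compact subset $S$ of one of them with $\operatorname{diam}S<\rho$.

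For $x\in S$, choose $z(x)\in T(x)\cap U_1$. By (6), $x\notin U_2$, so the segment $[x,z(x)]$ has length at least $\rho$. Apply Lemma 2 to these segments, with a fixed convex body $\Omega\subset O$ whose interior contains $S\cup U_1$. Denote the selected segments by $P_i=[x_i,z(x_i)]$ and their directions by $e_i$. The compact sets

$$S_i:=\{x\in S\cap(z_{P_i}+5R_{P_i})\mid h(x)-\ell_{x_i}(x)\le5\varepsilon\}$$

cover $S$. By (1) and Lemma 2(a),

$$\sum_i\operatorname{vol}\pi_{e_i}S_i\le\frac{5^{d-1}d}{\rho}\sum_i\operatorname{vol}R_{P_i}\le\Gamma,\tag{7}$$

where $\Gamma$ is independent of $\varepsilon$.

Fix $\delta>0$. We claim that for small $\varepsilon$ and all $i$, every line parallel to $e_i$ meets $S_i$ in a set of diameter less than $\delta$. Otherwise, along a sequence $\varepsilon\to0$, there are indices $i$ and points $x,x'\in S_i$ with

$$x'=x+\tau(z(x_i)-x_i),\qquad\|x'-x\|\ge\delta,\qquad0<\tau<1.$$

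Passing to a subsequence, we obtain limits $x,x',y\in S$, $z\in U_1$, and $\tau\in(0,1]$ with $x'=x+\tau(z-y)$. Continuity of $\nabla h$ on $S$ gives $x,x',z\in T(y)$. Since $h$ is differentiable at $x'$, we have $T(x')=T(y)$.

The point $w:=z+x-y$ lies in $U_2\cap\operatorname{aff}T(y)$, and hence in $\operatorname{rint}T(y)$. So $x'=(1-\tau)x+\tau w$ lies in $\operatorname{rint}T(x')$, contrary to $x'\in E$. This proves the claim.

Now (2) and (7) give $\nu(S)\le\Gamma\omega(\delta)$. Let $\delta\to0$. □

## 4. Genericity Under Low-Dimensional Perturbations

### 4.1. Slater's Condition, Uniqueness, and Nondegeneracy

Call a subset of $\mathbb R^N$ *thin* if it is a countable union of sets, each of which can be covered by $O(r^{1-N})$ balls of radius $r$ as $r\to0$. Boundaries of convex sets are thin. So are preimages of thin sets under surjective affine maps.

**Lemma 3.** *Fix $\mathcal K$ and $A$. Outside a thin set of data $(B,c)$, feasibility of both programs implies that both satisfy Slater's condition and have unique nondegenerate solutions.*

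**Proof.** By (F1)–(F3) and symmetry, it suffices to treat the data that admit a complementary feasible pair $X,Y$ with $X$ degenerate. We show that their images

$$(\operatorname{proj}_{\mathcal L^\perp}B,\ \operatorname{proj}_{\mathcal L}C)=(\operatorname{proj}_{\mathcal L^\perp}X,\ \operatorname{proj}_{\mathcal L}Y)\tag{8}$$

form a thin subset of $\mathcal L^\perp\times\mathcal L\cong\mathbb R^m$.

Degeneracy provides $Y',Y''\in\mathrm J^\triangle(X)$ such that $H:=Y'-Y''$ is a unit vector in $\mathcal L^\perp$. By a countable decomposition, we may assume that $X,Y,Y',Y''$ have norm at most a fixed $j$. Consider the convex function

$$h(Z):=\max_{X'\in\mathcal K}\big(\langle X',Z\rangle-\tfrac12\|X'\|^2\big)=\tfrac12\|Z\|^2-\tfrac12\operatorname{dist}(Z,\mathcal K)^2.$$

On the parallelogram $P:=X-Y-[0,1]Y'-[0,1]Y''$, it agrees with the minorant $\ell_P(Z)=\langle X,Z\rangle-\frac12\|X\|^2$.

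Apply Lemma 2 with $\varepsilon=r^2\le1$ and with $\Omega$ the ball of radius $4j+1$. Convexity of the squared distance gives $h(z+v)+h(z-v)-2h(z)\le\|v\|^2$. Hence $R_P$ contains the ball of radius $r$. It also contains $[-H/2,H/2]$.

Let $X_i,H_i,z_i,R_i$ belong to the member selected for $P$ in Lemma 2(b). Then

$$5r^2\ge(h-\ell_{P_i})(X-Y)=\tfrac12\|X-X_i\|^2+\langle X_i,Y\rangle,$$

so $\|X-X_i\|\le4r$. Since $X-Y\in z_i+5R_i$, it follows that $Y\in X_i-z_i+9R_i$.

By a packing argument and (1), the set $9\pi_{H_i}R_i$ can be covered by $O(r^{1-m}\operatorname{vol}R_i)$ balls of radius $r$. Because $H_i\in\mathcal L^\perp$, the projection onto $\mathcal L$ factors through $\pi_{H_i}$. The points (8) assigned to $i$ therefore obey the same covering bound. Summing over $i$ gives $O(r^{1-m})$ balls. □

### 4.2. Strict Complementarity

Theorem 1 applies to the optimal value as a function of the objective.

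**Lemma 4.** *Fix $\mathcal K,A,B$ such that (P) satisfies Slater's condition. Let $\gamma\ne0$, and let $\nu$ be diffuse along lines in $\mathbb R^{n-1}$. For $\nu$-almost all $u$, the following holds with $c=(u,\gamma)$. If (D) is feasible, then it satisfies Slater's condition, (P) has a unique solution $X$, and some dual solution satisfies (SC).*

**Proof.** Since $A^T\mathcal K^*$ is a convex cone and $\gamma\neq0$, the dual Slater condition holds exactly in the interior $O$ of the convex set $\{u\mid(u,\gamma)\in A^T\mathcal K^*\}$. The boundary of this set is $\nu$-null.

On $O$, the primal value $h(u)$ is finite, attained, and convex. By [2] and Theorem 1, for $\nu$-almost all $u\in O$ the function $h$ is differentiable at $u$ and $u\in\operatorname{rint}T(u)$. Fix such a point.

For every optimal $x$, the function $u'\mapsto(u',\gamma)^Tx$ is an affine minorant of $h$ that touches it at $u$. It therefore equals $\ell_u$. As $\gamma\ne0$, this determines $x$.

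By (F2), the objectives for which $x$ is optimal form the cone $\mathcal C=A^T\mathrm J^\triangle(X)$. Thus $T(u)=\{u'\in O\mid(u',\gamma)\in\mathcal C\}$. From $u\in\operatorname{rint}T(u)$ and $\gamma\ne0$ we obtain

$$c\in\operatorname{rint}\mathcal C=A^T\operatorname{rint}\mathrm J^\triangle(X),$$

using [13, Theorem 6.6]. This gives the required dual solution. □

We now combine the two lemmas.

**Theorem 2.** *There are compactly supported probability measures $\mu_0,\mu_1$ on $\mathbb R^m\times\mathbb R^n$, with supports of Hausdorff dimension $0$ and $n-2$, respectively, that have the following properties. Take any proper cone, any $(A,B,c)\in\mathcal P$, and any $\varepsilon>0$, and consider $(A,B+\varepsilon\Delta B,c+\varepsilon\Delta c)$.*

(a) *For $\mu_0$-almost all $(\Delta B,\Delta c)$, if both programs are feasible, then both satisfy Slater's condition and have unique nondegenerate solutions.*

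(b) *For $\mu_1$-almost all $(\Delta B,\Delta c)$, the instance is regular.*

**Proof.** Let $\omega$ be the function in (2) for $\nu_{n-1}$. For an infinite set $I\subset\mathbb N$, put $a_j:=|\{1,\dots,j\}\setminus I|$. By alternating sufficiently long blocks inside and outside $I$, we can arrange that

$$\liminf_{j\to\infty}2^{(m+n)a_j}\big(2^{-j}+\omega(3\cdot2^{-j})\big)=0,\qquad\liminf_{j\to\infty}\frac{j-a_j}{j}=0.\tag{9}$$

Let $\kappa$ be the law of $\sum_{i\in I}\xi_i2^{-i}$, where the $\xi_i$ are independent fair bits. It has no atoms. A dyadic interval of length $2^{-j}$ has mass at most $2^{a_j-j}$, and $2^{j-a_j}$ closed intervals of this length cover the support. Define

$$\mu_0:=\kappa^{\otimes(m+n)},\qquad\mu_1:=\kappa^{\otimes m}\otimes\nu_{n-1}\otimes\kappa.$$

The second relation in (9) and Lemma 1 bound the dimensions of the supports by $0$ and $n-2$. Equality for $\mu_1$ will follow from Theorem 3.

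By the first relation in (9), there is a sequence $r\to0$ along which both measures give all balls of radius $r$ mass $o(r^{m+n-1})$, uniformly in the center. Hence both vanish on thin sets. Lemma 3 now proves (a), and the same statement for $\mu_1$.

For (b), condition on $\Delta B$ and $\Delta c_n$. Almost surely $\gamma:=c_n+\varepsilon\Delta c_n\ne0$. The other coordinates of the objective follow a translate of a dilate of $\nu_{n-1}$. By Lemma 4 and Fubini's theorem, the instances with Slater points and unique solutions that violate (SC) have probability zero. □

**Remark 1.** For a semialgebraic cone, the nonregular data $(B,c)$ form a semialgebraic null set, which is thin. So $\mu_0$ already gives full regularity for linear, semidefinite, and copositive programs. The dimension $n-2$ is needed only to cover all cones.

## 5. The Lower Bound

### 5.1. Cones with Prescribed Faces

Let $m\ge4$, and write points of $\mathbb R^m$ as $(s,t,p,y)$ with $p\in\mathbb R^{m-3}$. Put

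$$X(p):=(1,\tfrac12\|p\|^2,p,0),\qquad Y(p,\lambda):=(\tfrac12\|p\|^2,1,-p,-\lambda),\qquad N:=(0,0,0,1).$$

Both $Y(p,\lambda)$ and $N$ are orthogonal to $X(p)$. One boundary ray of the face complementary to $X(p)$ can be prescribed by an arbitrary bounded continuous function.

**Lemma 5.** *For every bounded continuous $\psi:\mathbb R^{m-3}\to\mathbb R$ there is a proper cone $\mathcal K_\psi$ containing all $X(p)$ such that*

$$\mathrm J^\triangle(X(p))=\operatorname{cone}\{Y(p,\psi(p)),N\},\qquad\mathrm G^\triangle(Y(p,\psi(p)))=\mathbb R_+X(p).$$

**Proof.** Define the finite convex function

$$F(p,y):=\tfrac12y^2+\sup_q\big(\langle q,p\rangle-\tfrac12\|q\|^2+\psi(q)y\big).$$

Equivalently,

$$F(p,y)=\tfrac12y^2+\tfrac12\|p\|^2+\sup_q\big(\psi(q)y-\tfrac12\|p-q\|^2\big).$$

Only points with $\|p-q\|^2\le4\|\psi\|_\infty|y|$ matter in the last supremum, so it equals $\psi(p)y+o(y)$ as $y\to0$. Thus $F(p,0)=\frac12\|p\|^2$, and the partial derivatives at $(p,0)$ are $(p,\psi(p))$. By convexity, $F$ is differentiable there [13, Theorem 25.2].

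Let $\mathcal K_\psi$ be the closed cone generated by

$$\{(1,t,p,y)\mid t\ge F(p,y),\ y\ge0\}.$$

Since $F$ grows quadratically, the points of $\mathcal K_\psi$ with $s=0$ are the nonnegative multiples of $(0,1,0,0)$. Hence the cone is proper.

Both inequalities are active at $X(p)$. Their linearizations are $Y(p,\psi(p))$ and $N$, and the inequalities have a common strict solution. The Karush–Kuhn–Tucker theorem gives the first formula.

If $Y(p,\psi(p))$ is orthogonal to $(1,t',p',y')\in\mathcal K_\psi$, then $t'=F(p',y')$ and $F$ is affine between $(p,0)$ and $(p',y')$. The term $\frac12y^2$ forces $y'=0$, and then $p'=p$. Finally, $Y(p,\psi(p))$ is not orthogonal to $(0,1,0,0)$. This gives the second formula. □

### 5.2. Fitting a Cone to a Measure

We write instances as $Q=(\mathcal L,B,C)$ and call $Q$ *trivial* if $B\in\mathcal L$ or $C\in\mathcal L^\perp$. For nontrivial $Q$, put

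$$V(Q):=\mathbb RB+\mathcal L,\qquad W(Q):=\mathbb RC+\mathcal L^\perp.$$

These subspaces have dimensions $n+1$ and $m-n+1$. We identify subspaces with their orthogonal projection matrices, so that $V$ and $W$ are smooth maps into a Euclidean space.

**Lemma 6.** *Let $n\ge3$, let $\mu$ be a finite Borel measure on instances, and let $S$ be a compact set of nontrivial instances with $\mu(S)>0$. Suppose that for every $(\mathcal L,B,C)\in S$ and $X\in B+\mathcal L$, the set*

$$\mathcal W_X:=\{W(Q')\mid Q'\in S,\ X\in V(Q')\}$$

*is $\mathcal H^{n-2}$-null. Then there are a proper cone and a subset of $S$ of positive measure on which both programs have unique nondegenerate solutions that violate (SC).*

**Proof.** The cone will be $\theta\mathcal K_\psi$, for suitable $\theta\in GL(m)$ and $\psi$.

*Step 1: Candidate solutions.* Consider the $m$ equations

$$\alpha\,\theta X(p)\in B+\mathcal L,\qquad\beta\,\theta^{-T}Y(p,\lambda)\in C+\mathcal L^\perp\tag{10}$$

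in the $m$ unknowns $(\alpha,\beta,p,\lambda)$. They do not involve $\psi$.

Take $Q_0=(\mathcal L_0,B_0,C_0)$ in the support of $\mu|_S$. Split $p=(p',p'')\in\mathbb R^{m-n-1}\times\mathbb R^{n-2}$. Let $\theta_0$ map the coordinate vectors of $(s,p')$ to a basis of $\mathcal L_0^\perp$ that starts with the projection of $B_0$. Let it map those of $(t,p'',y)$ to a basis of $\mathcal L_0$ on which $\langle C_0,\cdot\rangle$ takes the values $1,0,\dots,0$.

At $(\theta_0,Q_0)$, system (10) reads

$$\alpha(1,p')=(1,0),\qquad\beta(1,-p'',-\lambda)=(1,0,0).$$

It has the nonsingular solution $(1,1,0,0)$. The implicit function theorem gives a smooth, locally unique solution with $\alpha,\beta>0$, for $\theta$ in an open neighborhood $\Theta$ of $\theta_0$ and $Q$ near $Q_0$. Replace $S$ by its intersection with a small compact neighborhood of $Q_0$. Write

$$\hat X:=\alpha\theta X(p),\qquad\hat Y:=\beta\theta^{-T}Y(p,\lambda),\qquad\hat N:=\theta^{-T}N.$$

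We have $\hat X\notin\mathcal L$. After shrinking the neighborhoods, also $\operatorname{span}\{\hat Y,\hat N\}\cap\mathcal L^\perp=\{0\}$, because this holds at $(\theta_0,Q_0)$.

Suppose that

$$\lambda(\theta,Q)=\psi(p(\theta,Q)).\tag{11}$$

By Lemma 5, $\hat X$ and $\hat Y$ are then feasible, complementary, and nondegenerate for the cone $\theta\mathcal K_\psi$. By (F3), they are the unique solutions. They violate (SC), since $\hat Y$ spans a boundary ray of $\mathrm J^\triangle(\hat X)=\operatorname{cone}\{\hat Y,\hat N\}$. It remains to achieve (11) on a set of positive measure.

*Step 2: Conflicts are rare.* Say that $Q\in S$ has a *conflict* at $\theta$ if some $Q'\in S$ satisfies

$$p(\theta,Q')=p(\theta,Q),\qquad\lambda(\theta,Q')\ne\lambda(\theta,Q).$$

The pairs $(\theta,Q)$ with a conflict form a $\sigma$-compact set. We claim that each fixed $Q$ has a conflict only for a Lebesgue null set of $\theta$.

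In a conflict, $\hat X$ is a nonzero multiple of the primal candidate of $Q'=(\mathcal L',B',C')$. Hence $\hat X\in V(Q')\setminus\mathcal L'$, which also gives $W(Q')\not\subset\hat X^\perp$. Moreover, $Y(p,\lambda')-Y(p,\lambda)=(\lambda-\lambda')N$. It follows that $\hat N\in\mathcal Z(\hat X,\hat Y)$, where

$$\mathcal Z(X,Y):=\bigcup\{\mathbb RY+(W\cap X^\perp)\mid W\in\mathcal W_X,\ W\not\subset X^\perp\}.$$

Each space $W\cap X^\perp$ here has dimension $m-n$ and, locally, a basis that depends smoothly on $W$. Thus $\mathcal Z(X,Y)$ is covered by countably many Lipschitz images of subsets of $\mathcal W_X\times\mathbb R^{m-n+1}$. This product is $\mathcal H^{m-1}$-null, since $\mathcal H^{n-2}(\mathcal W_X)=0$. So for $Y\perp X$, the set $\mathcal Z(X,Y)$ is null in $X^\perp$.

Now consider

$$\mathcal M:=\{(X,Y,Z)\mid X\in B+\mathcal L,\ Y\in C+\mathcal L^\perp,\ \langle X,Y\rangle=\langle X,Z\rangle=0\}.$$

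As $X\notin\mathcal L$, the admissible pairs $(X,Y)$ form a smooth manifold, and $\mathcal M$ is a vector bundle over it with fibers $X^\perp$. By Fubini's theorem, its $\sigma$-compact subset defined by $Z\in\mathcal Z(X,Y)$ is null. The claim follows once we show that

$$\Phi:\Theta\to\mathcal M,\qquad\Phi(\theta):=(\hat X,\hat Y,\hat N)$$

is a submersion.

The group $GL(m)$ acts by $(gX,g^{-T}Y,g^{-T}Z)$ on the triples with $X\ne0$ and with $Y,Z\in X^\perp$ linearly independent. This action is transitive. So for $\zeta\in\mathcal M$ near $\Phi(\theta)$, we can choose $g(\zeta)$ smoothly such that it maps $\Phi(\theta)$ to $\zeta$ and is the identity at $\zeta=\Phi(\theta)$.

The solution of (10) for $\theta$ also solves (10) for $g(\zeta)\theta$. Local uniqueness gives $\Phi(g(\zeta)\theta)=\zeta$. Thus $\Phi$ has a smooth local right inverse through every $\theta$, and it is a submersion.

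*Step 3: Choice of the cone.* By Fubini's theorem, there is a $\theta$ at which $\mu$-almost no $Q\in S$ has a conflict. Choose a compact set $S'\subset S$ of positive measure without conflicts. Then

$$\{(p(\theta,Q),\lambda(\theta,Q))\mid Q\in S'\}$$

is the graph of a function. This graph is compact, so the function is continuous. Extend it to a bounded continuous $\psi$ by Tietze's theorem. Then (11) holds on $S'$. □

This yields the lower bound matching Theorem 2.

**Theorem 3.** *Every universal measure on $\mathcal P$ vanishes on all Borel sets of $\mathcal H^{n-2}$ measure zero. Consequently, the least Hausdorff dimension of a Borel set carrying a universal measure is $n-2$.*

**Proof.** Let $\mu$ be universal. We first show that trivial instances are $\mu$-null. Suppose that $\{C\in\mathcal L^\perp\}$ has positive measure, and take $(\mathcal L_0,B_0,C_0)$ in the support of the restriction of $\mu$ to this set. Choose a proper cone whose interior meets $B_0+\mathcal L_0$.

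For all nearby instances of that set, (P) has more than one feasible point and a constant objective, while $Y=0$ is dual feasible. These instances are not regular, a contradiction. The case $B\in\mathcal L$ is symmetric.

For $n=2$, an $\mathcal H^{n-2}$-null set is empty. For $n\ge3$, such a set of positive $\mu$-measure would contain a compact set $S$ of nontrivial instances with $\mu(S)>0$. Since $W$ is smooth in $(A,B,c)$, the set $W(S)$ is $\mathcal H^{n-2}$-null. Lemma 6 then contradicts universality.

The last assertion follows from Theorem 2(b). □

## 6. Strict Complementarity on Both Sides

For fixed $A$, condition (SC*) also holds for Lebesgue almost all primal-dual feasible data; see the proof of [8, Theorem 5]. We show that in this setting the dimensions $n-2$ and $m-n-2$ required by the two conditions add up.

**Theorem 4.** *Let $2\le n\le m-2$, and fix $A$ of rank $n$. Consider the Borel probability measures on the data $(B,c)$ such that, for every proper cone, almost all instances are regular and, when both programs are feasible, satisfy (SC\*) as well. Each such measure vanishes on all $\mathcal H^{m-4}$-null Borel sets. One of them has compact support of Hausdorff dimension $m-4$.*

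**Proof.** For existence, use orthonormal coordinates in $\mathcal L^\perp$ and $\mathcal L$. Take $B=(b,1)\in\mathcal L^\perp$ and $C=(u,1)\in\mathcal L$, where $(b,u)$ has law $\nu_{m-n-1}\otimes\nu_{n-1}$. By Lemma 1, the support has dimension at most $m-4$.

As in the proof of Lemma 4, feasibility almost surely implies Slater's condition on each side. Apply Lemma 4, its symmetric version, and Fubini's theorem. Almost surely, if both programs are feasible, they have unique solutions, and these satisfy (SC) and (SC*). They are nondegenerate by (F3).

For the lower bound, let $\mu$ be any measure as in the statement. Trivial instances are null by the proof of Theorem 3. Suppose that a compact set $S$ of nontrivial instances has $\mu(S)>0$ and $\mathcal H^{m-4}(S)=0$. Eilenberg's inequality [10, 2.10.25], applied to the Lipschitz map $V|_S$, gives

$$\int^*\mathcal H^{n-2}(S\cap V^{-1}(v))\,d\mathcal H^{m-n-2}(v)\le\text{const}\cdot\mathcal H^{m-4}(S)=0.$$

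So there is an $\mathcal H^{m-n-2}$-null Borel set $\mathcal V$ outside which all fibers of $V|_S$ are $\mathcal H^{n-2}$-null. One of the sets $S\setminus V^{-1}(\mathcal V)$ and $S\cap V^{-1}(\mathcal V)$ contains a compact set $S'$ of positive measure.

In the first case $n\ge3$, since $\mathcal H^0$-null sets are empty. Let $Q,Q'\in S'$ and $X\in(B+\mathcal L)\cap V(Q')$. Because $\mathcal L$ is fixed,

$$V(Q')=\mathbb RX+\mathcal L=V(Q).$$

Thus $\mathcal W_X$ lies in the image under $W$ of a single null fiber. Lemma 6 gives a cone for which (SC) fails with positive probability.

In the second case $m-n\ge3$, and $V(S')\subset\mathcal V$ is $\mathcal H^{m-n-2}$-null. The symmetric version of Lemma 6 gives a cone for which (SC*) fails with positive probability. Both cases contradict the choice of $\mu$. □

**Remark 2.** The support constructed in Theorem 4 also has box dimension $m-4$. Theorem 2 concerns Hausdorff dimension, and its supports have larger upper box dimension because $\kappa$ resembles Lebesgue measure along a sparse sequence of scales.

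## 7. Conclusion

For $2\le n\le m-1$, the almost-everywhere regularity theorem for general conic programs remains true for a measure of dimension $n-2$, and for no measure of smaller dimension. Among the four properties considered, only strict complementarity can force a positive dimension.

For $n\le m-2$ and a fixed matrix, requiring both forms of strict complementarity gives the critical dimension $m-4$. If the matrix may be random in this two-sided problem, Lemma 6 and its symmetric version give the lower bound $\max\{n,m-n\}-2$, while Theorem 4 gives the upper bound $m-4$. We have not determined the exact value in that case.

## References

[1] Alizadeh F, Haeberly JA, Overton ML (1997) Complementarity and nondegeneracy in semidefinite programming. *Math. Programming* 77:111–128.

[2] Anderson RD, Klee VL (1952) Convex functions and upper semi-continuous collections. *Duke Math. J.* 19:349–357.

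[3] Barański K, Gutman Y, Śpiewak A (2020) A probabilistic Takens theorem. *Nonlinearity* 33:4940–4966.

[4] Bishop CJ, Hakobyan H (2008) A central set of dimension 2. *Proc. Amer. Math. Soc.* 136:2453–2461.

[5] De Philippis G, Rindler F (2016) On the structure of $\mathcal A$-free measures and applications. *Ann. of Math.* 184:1017–1039.

[6] Drusvyatskiy D, Ioffe AD, Lewis AS (2016) Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26:513–534.

[7] Drusvyatskiy D, Lewis AS (2011) Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* 139:2519–2527.

[8] Dür M, Jargalsaikhan B, Still G (2017) Genericity results in linear conic programming—A tour d'horizon. *Math. Oper. Res.* 42:77–94.

[9] Ewald G, Larman DG, Rogers CA (1970) The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17:1–20.

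[10] Federer H (1969) *Geometric Measure Theory* (Springer, New York).

[11] Larman DG (1971) On a conjecture of Klee and Martin for convex bodies. *Proc. London Math. Soc. (3)* 23:668–682.

[12] Pataki G, Tunçel L (2001) On the generic properties of convex optimization problems in conic form. *Math. Programming* 89:449–457.

[13] Rockafellar RT (1970) *Convex Analysis* (Princeton University Press, Princeton, NJ).

[14] Shmerkin P, Suomala V (2015) Sets which are not tube null and intersection properties of random measures. *J. London Math. Soc. (2)* 91:405–422.
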